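# How Many Corrections Does Editing by Example Need?

Claude

*Autonomous unpublished manuscript*

An editing by example system guesses a text transformation and guesses again whenever its user corrects it. Nix showed that his *gap programs* can be identified in the limit, but gave no bound on the number of examples required. This paper determines the worst case. For targets with $k\ge4$ gaps and lines of length at most $l$, where $l\ge120k$, every deterministic system that proposes gap programs can be made to need $(l/k)^{\Omega(k)}$ corrections, and $(l/k)^{O(k)}$ suffice. With no limit on $k$ the answer is $2^{\Theta(l)}$. The lower bound is unconditional and allows unlimited computation. Superpolynomial lower bounds remain if the system may propose finite-state programs with $2^{o(l/\log^2 l)}$ states, or if it is told the pattern and proposes only the replacement. We also show that fitting a gap program to two examples is NP-complete, as is the gap insertion problem that Nix left open.

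Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems—*pattern matching*; I.2.2 [**Artificial Intelligence**]: Automatic Programming—*program synthesis*

General Terms: Languages, Theory

Additional Key Words and Phrases: Equivalence queries, gap patterns, inductive inference, text editing

## 1. INTRODUCTION

An editing by example (EBE) system writes a text processing program from samples of its behavior. Suppose that a user wants to extract from each line the first bracketed item that follows a `<0>` and a later `<1>`. In the notation of Nix [14], the program wanted is

```
-1- <0> -2- <1> -3- [ -4- ] -5- .   ⇒   -4-
```

Each numbered *gap* matches the text up to the next occurrence of the constant after it. The user edits one line by hand:

```
<0><1>[Y]<0><1><0><1>[N].   ⇒   Y
```

The system proposes a program, and the user runs it until it goes wrong, perhaps on the line

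```
<1><0>[Y]<0><1><0><1>[N].   ⇒   N
```

The user supplies the right output, and the system tries again. We ask how long this can continue.

Nix proved that his system converges in the limit. He saw no way to promise that it converges soon, since a user may supply poor examples [14, Section 5]. This leaves open the case in which every example exposes an error in the current program. It also leaves open whether a better way of choosing among programs, or more time in which to choose, would guarantee fast convergence.

We show that neither would. Every deterministic system that answers with a gap program needs exponentially many corrections in the worst case, and a simple system attains the bound up to a constant in the exponent (Section 3). Enlarging the language to finite-state programs does not give a polynomial bound unless they have nearly exponentially many states (Section 4). Nor does telling the system the pattern and asking it only for the replacement (Section 5).

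The examples do contain enough information: a system that lets all remaining candidates vote needs a nearly linear number of corrections. Section 6 shows that, under a standard complexity assumption, no fast system can always match such a vote. Section 7 settles the complexity of gap insertion.

## 2. COUNTING CORRECTIONS

Our model is Angluin's learning from equivalence queries [1], with strings as outputs. Angluin later showed that finite automata and several other classes cannot be learned from polynomially many such queries of polynomial size [2]. We use her method of *approximate fingerprints*. The constructions needed here differ from hers: every example must be one that the target matches, every correction reveals a whole output, and in Sections 3 and 5 the proposals may be of any size.

Angluin, Aspnes, Eisenstat, and Kontorovich [3] studied subsequence patterns, which are close to gap patterns with one-symbol constants. They proved computational hardness of learning from positive and negative examples, under complexity-theoretic and cryptographic assumptions. Choosing one program by a fixed preference, as Nix does, is also the approach of FlashFill [8]. Guarantees on the number of examples are known when the examples are drawn independently at random [5, 15] or chosen by the system [13]. We assume neither.

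### 2.1 Gap Programs

Fix a finite alphabet $\Sigma$ containing the typewriter symbols used below. A *gap pattern* is a sequence $G=s_0g_1s_1\cdots g_ks_k$, where the $g_i$ are distinct gaps and the constants $s_i$ are strings, nonempty for $i\ge1$. A string $\alpha$ is a *legal substitute* for $g_i$ if the leftmost occurrence of $s_i$ in $\alpha s_i$ is the final one. The pattern *matches* the strings $s_0\alpha_1s_1\cdots\alpha_ks_k$ in which every $\alpha_i$ is legal. Such a parse is unique.

A *replacement expression* $R$ is a string of symbols and gaps. The *gap program* $G\Rightarrow R$ parses its input with $G$ and outputs $R$ with each $g_i$ replaced by $\alpha_i$. It is undefined if $G$ does not match. We call inputs *lines*.

Two elementary facts will be used.

(1) A suffix of a legal substitute for $g_i$ is legal. It stays legal when preceded by symbols that do not occur in $s_i$.

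(2) Suppose that $s_0$ is empty, $s_k$ is a period, and the only period in a line is its last symbol. Then $G$ matches the line if and only if its constants occur there in order without overlapping. The parse takes each constant as early as possible.

### 2.2 Sessions

A *system* is any function that takes a sequence of input/output examples to a *hypothesis*, which is a partial function on strings. Systems are thus deterministic, but need not be efficient. A report of failure counts as the nowhere defined hypothesis.

A *session* of $M$ corrections with target $P$ is a sequence of lines $x_1,\dots,x_M$ in the domain of $P$ with the following property. For every $j$, the hypothesis formed from the examples $(x_i,P(x_i))$, $i<j$, fails to map $x_j$ to $P(x_j)$.

The next lemma is Angluin's argument [2] in this setting.

LEMMA 1. *Let $\mathcal T$ be a finite set of targets. Suppose that for every hypothesis $H$ of a system there is a pair $(x,y)$ such that $H$ does not map $x$ to $y$, every target is defined on $x$, and all but at most $B$ targets map $x$ to $y$. Then there is a session of at least $|\mathcal T|/B-1$ corrections, with target in $\mathcal T$, that uses only such pairs.*

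PROOF. Answer each hypothesis with its pair, for $M=\lceil|\mathcal T|/B\rceil-1$ rounds. At most $MB<|\mathcal T|$ targets disagree with some answer. Choose any other target. □

## 3. SYSTEMS THAT PROPOSE GAP PROGRAMS

### 3.1 Search Programs

Our targets generalize the opening example. A *tag* is a string of $\lambda$ binary digits between `<` and `>`, where $\lambda$ is fixed in each construction. For a sequence of tags $w=(w_1,\dots,w_r)$, the *search program* $P_w$ is

$$g_1\,w_1\cdots g_r\,w_r\;g_{r+1}\,\texttt{[}\,g_{r+2}\,\texttt{]}\,g_{r+3}\,\texttt{.}\quad\Rightarrow\quad g_{r+2}.$$

Given a family of these programs, fix a concatenation $F$ of tags that contains each of their sequences $w$ as a subsequence. For a string $z$ over the symbols `<`, `>`, `0`, `1` and the blank ␣, put

$$\operatorname{line}(z)=z\;\texttt{[Y]}\;F\;\texttt{[N].}$$

LEMMA 2. *Each $P_w$ in the family maps $\operatorname{line}(z)$ to* `Y` *if $w_1,\dots,w_r$ occur in order in $z$, and to* `N` *otherwise.*

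PROOF. By fact (2), the pattern matches and finds all its tags by the end of $F$. If the tags occur in order in $z$, it finds $w_r$ in $z$, and the next bracketed item is `Y`. Otherwise it finds $w_r$ in $F$, and the next bracketed item is `N`. □

### 3.2 The Lower Bound

A program that handles both an ascending and a descending list of tags cannot require many tags from either. It will therefore answer `Y` on a line containing only the few that it does require. Almost every target answers `N` on that line.

THEOREM 1. *Let $k\ge4$ and $l\ge120k$. Every system whose hypotheses are gap programs, of any size, has a session of at least*

$$(l/k)^{k/36}-1$$

*corrections in which the target has $k$ gaps and $O(k\log(l/k))$ symbols, the lines have length at most $l$, and every output is a single symbol.*

PROOF. Let $r=k-3$, and let $n=2^\lambda$ be the largest power of two with $3n(\lambda+2)\le l/k$. Then $n\ge8$. Call the tags $t_1,\dots,t_n$, and put

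$$I=(t_1t_2\cdots t_n)^r,\qquad D=(t_nt_{n-1}\cdots t_1)^r,\qquad F=I.$$

The targets are all $n^r$ search programs with $r$ tags. Each maps both $\operatorname{line}(I)$ and $\operatorname{line}(D)$ to `Y`.

As sequences of tags, $I$ and $D$ have no common subsequence longer than $2r-1$. To see this, number the $r$ repetitions in each. Two successive terms of a common subsequence cannot lie in one repetition of $I$ and also in one repetition of $D$. So the sum of the two repetition numbers increases at every term, and it lies between $2$ and $2r$.

We now find a pair for a hypothesis $H=(G\Rightarrow R)$. If $H$ fails to map $\operatorname{line}(I)$ or $\operatorname{line}(D)$ to `Y`, use that line with output `Y`. No target disagrees.

Otherwise $G$ matches both lines, so its constants contain no blank. Let $\widehat G$ be the string obtained from $G$ by writing one blank for each gap. For $z\in\{I,D\}$, parse $\operatorname{line}(z)$ with $G$ and locate the first `[`. Define a prefix $z^\circ$ of $\widehat G$ as follows.

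- If this `[` lies in a constant, stop just before the corresponding symbol of $\widehat G$.
- If it lies in the substitute for $g_j$, stop just after the blank written for $g_j$.

Thus $\operatorname{line}(z^\circ)$ comes from $\operatorname{line}(z)$ by changing only substitutes. Each substitute wholly before the first `[` becomes a blank. If a substitute contains that `[`, the part before the bracket becomes a blank. By fact (1), the new substitutes are legal, so they form the parse of the new line. No occurrence of `Y` has been removed from a substitute. Hence the output of $H$ on $\operatorname{line}(z^\circ)$ still contains `Y`, and is not `N`.

A tag occurring in $z^\circ$ contains no blank, so it lies within a single constant and was copied from $z$. The tags of $z^\circ$ therefore form a subsequence of those of $z$. Since $I^\circ$ and $D^\circ$ are prefixes of the same string, the shorter one, call it $u$, is a prefix of the other. Its tags form a common subsequence of $I$ and $D$, so there are at most $2r-1$ of them. By Lemma 2, at most $\binom{2r-1}{r}\le4^r$ targets map $\operatorname{line}(u)$ to `Y`. Use this line with output `N`.

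Lemma 1 now gives $(n/4)^r-1$ corrections. We have $|u|\le2|I|+1$, so every line used has length at most $3rn(\lambda+2)+8\le l$. By the choice of $n$,

$$l/k<6n(\lambda+3)\le(n/4)^9.$$

Since $r\ge k/4$, the bound follows. □

For fixed $k$, the proof gives $\Omega((l/\log l)^{k-3})$ corrections. For $k=\lfloor l/120\rfloor$, it gives $2^{\Omega(l)}$.

### 3.3 The Upper Bound

Call a system *consistent* if it proposes a gap program that fits all the examples received, whenever there is one.

THEOREM 2. *On lines of length at most $l$, every consistent system needs at most $2^{O(l)}$ corrections. If it always proposes a program with the fewest possible gaps, and the target has at most $k$ gaps, where $1\le k\le l/2$, it needs at most $(l/k)^{O(k)}$.*

PROOF. Suppose that all proposals after the first correction have at most $k$ gaps. Each matches the first line, and its pattern is determined by the lengths of the pieces into which it cuts that line. So at most $(k+1)\binom{l+2k}{2k}$ patterns are proposed.

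Fix one of them, $G$. Let $R_1,\dots,R_q$ be the replacements successively proposed with it, and let $u_i$ be the line on which the $i$th proposal is corrected. For $i<q$, consistency implies that $G$ matches $u_i$, and that $R_i$ and $R_q$ agree on $u_1,\dots,u_{i-1}$ but differ on $u_i$.

Group $u_1,\dots,u_{q-1}$ by the lengths of their substitutes. There are at most $\binom{l+k}{k}$ groups. Within a group, let a *source* be a position in a substitute or a symbol of $\Sigma$. Every replacement expression reads its output from a fixed sequence of sources. Call two sources equivalent if they have held equal symbols on all lines of the group seen so far.

If $u_i$ is not the first line of its group, the source sequences of $R_i$ and $R_q$ have the same length and were termwise equivalent before $u_i$. Since they give different outputs on $u_i$, that line splits an equivalence class. There are $|\Sigma|$ classes after the first line, and never more than $|\Sigma|+l$. A group therefore has at most $l+1$ lines.

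The number of corrections is thus at most

$$1+(k+1)\binom{l+2k}{2k}\left(1+(l+1)\binom{l+k}{k}\right).$$

This proves the second assertion. A pattern that matches the first line has at most $l$ gaps, so putting $k=l$ proves the first. □

## 4. WOULD A RICHER LANGUAGE HELP?

Theorem 1 exploits the form of a gap pattern. A designer might hope to escape it by allowing a larger language of hypotheses, even though the user's target is still a gap program.

Say that a hypothesis has *state size at most $S$* if the set of strings that it maps to `Y` is accepted by a nondeterministic finite automaton with $S$ states, with empty moves allowed. For example, a function computed by a one-way transducer with $S$ states, reading at most one symbol per move, has state size at most $2S$. The automaton need only remember whether the `Y` has been written.

THEOREM 3. *There is a constant $c>0$ such that, for all $l,S\ge2$, every system whose hypotheses have state size at most $S$ has a session of at least*

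$$2^{\,cl/(\log S\,\log l)}-2$$

*corrections in which the target is a search program and the lines have length at most $l$.*

The proof uses the familiar fact that equality of encoded strings is easy to test by sampling and hard to certify with little memory [10].

PROOF. Let $n=\lceil64\ln(8S^4)\rceil$ and $K=\lfloor e^{n/64}\rfloor$, so that $K>4S^4$. There is a family $\mathcal A$ of $K$ subsets of $\{1,\dots,n\}$ such that

$$|B\setminus A|\ge n/8\quad\text{for all distinct }A,B\in\mathcal A.$$

Indeed, for two independent random subsets, Hoeffding's inequality bounds the probability of failure by $e^{-n/32}$, and $K(K-1)e^{-n/32}<1$.

Put $\lambda=\lceil\log_2l\rceil$ and $r=\lfloor(l-7)/(3n(\lambda+2))\rfloor$. If $r<1$, then $l/(\log S\log l)$ is bounded by a constant, and the theorem is vacuous for small $c$. Otherwise $r=\Omega(l/(\log S\log l))$.

Choose distinct tags $t_{i,e}$ for $1\le i\le r$ and $1\le e\le n$. The targets are the $n^r$ search programs for sequences $(t_{1,e_1},\dots,t_{r,e_r})$. Let $F$ list all the tags in order of $i$.

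For $\mathbf A,\mathbf B\in\mathcal A^r$, form $z(\mathbf A,\mathbf B)$ from $2r$ lists. For each $i$ in turn, write the tags $t_{i,e}$ with $e\in A_i$, and then those with $e\notin B_i$, each list in increasing order of $e$. The resulting line has length at most $l$. A target maps it to `Y` exactly when $e_i\notin B_i\setminus A_i$ for every $i$.

In particular, all targets answer `Y` when $\mathbf A=\mathbf B$. If a hypothesis $H$ fails on such a line, we have a pair for Lemma 1.

Otherwise choose an accepting run of its automaton on each of these $K^r$ lines, and record the state after each of the $2r$ lists. Some record is shared by at least

$$K^r/S^{2r}>2^rK^{r/2}$$

vectors. At most $2^rK^{r/2}$ vectors differ from a given one in fewer than $r/2$ coordinates. Hence two vectors $\mathbf A,\mathbf B$ with the same record differ in at least $r/2$ coordinates.

Splice their runs, following the run for $\mathbf A$ on odd-numbered lists and the run for $\mathbf B$ elsewhere. This gives an accepting run on $\operatorname{line}(z(\mathbf A,\mathbf B))$, so $H$ maps that line to `Y`. The fraction of targets that do so is at most $(7/8)^{r/2}$. Use this line with output `N`. Lemma 1 gives $(8/7)^{r/2}-1$ corrections. □

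A polynomial bound on corrections therefore requires state size $2^{\Omega(l/\log^2l)}$. This is close to the $2^{O(l)}$ states needed simply to store the whole line.

## 5. WOULD KNOWING THE PATTERN HELP?

Nix's system finds a pattern first and a replacement second, and he identifies the first step as the one most sensitive to the data. We now give the system the correct pattern. All that remains is to concatenate known fields and constants.

For $z\in\{0,1\}^n$, let $\operatorname{rec}(z)$ be the line with the four fields

$$\texttt a^{z_e},\quad \texttt b^{z_e},\quad \texttt a^{1-z_e},\quad \texttt b^{1-z_e}$$

for each $e$, every field followed by a comma. This line has length $6n$. Let $G_n$ be the pattern with one gap for each field. For any string $W$ over `a` and `b`, there are replacement expressions with values $W^{z_e}$ and $W^{1-z_e}$: spell $W$ using the appropriate fields.

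A replacement expression has no conditional, but it can use these powers to slide one block along a row of identical blocks. Define

$$V_0=\texttt a,\qquad U_0=\texttt b,$$

$$V_{r+1}=V_r^{2r}\,U_r\,V_r^{2r+1},\qquad U_{r+1}=V_r^{2r+1}\,U_r\,V_r^{2r}.$$

The strings $V_r$ and $U_r$ have the same length $L_r$, with $L_{r+1}=(4r+2)L_r$. In particular, $L_t\le(4t)^t$ for $t\ge1$.

LEMMA 3. *Let $y_1,\dots,y_r$ be coordinates of $z$, and let $f:\{0,\dots,r\}\to\{0,1\}$. There is a replacement expression $E_r[f]$, of length at most $2L_r$, whose value on $\operatorname{rec}(z)$ is $U_r$ if $f(y_1+\dots+y_r)=1$ and $V_r$ otherwise.*

PROOF. For $r=0$, use a constant. To pass from $r$ to $r+1$, write $V=V_r$, let $\delta_j$ be the indicator function of $j$, and let $\varphi_j=f(j+y_{r+1})$. Each $\varphi_j$ is one of $0$, $1$, $y_{r+1}$, and $1-y_{r+1}$. So the following is a replacement expression:

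$$E_{r+1}[f]=\prod_{i=1}^{r}V^{2(1-y_i)}\;\prod_{j=0}^{r}\Bigl(V^{\varphi_j}\,E_r[\delta_j]\,V^{1-\varphi_j}\Bigr)\;\prod_{i=1}^{r}V^{2y_i}.$$

Let $\sigma=y_1+\dots+y_r$. The value consists of $4r+2$ blocks, all equal to $V_r$ except for one $U_r$ produced by $E_r[\delta_\sigma]$. The number of blocks before that one is

$$2(r-\sigma)+2\sigma+\varphi_\sigma=2r+f(\sigma+y_{r+1}),$$

as required. The expression has length at most $4rL_r+4(r+1)L_r=2L_{r+1}$. □

The next lemma limits what any expression can do with the same two outputs. It rests on the product construction familiar from Prouhet's problem of equal power sums.

LEMMA 4. *If a replacement expression for $G_n$ has value $V_t$ whenever $z$ has at most $t+1$ ones, then it does not have value $U_t$ for any $z$.*

PROOF. Number the positions of a string $W$ from zero, and put

$$p_W(X)=\sum_{i:\,W_i=\texttt b}X^i,\qquad \mu(W)=\frac{p_W^{(t)}(1)}{t!}=\sum_{i:\,W_i=\texttt b}\binom it.$$

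The differences $\Delta_r=p_{U_r}-p_{V_r}$ satisfy $\Delta_0=1$ and

$$\Delta_{r+1}=X^{2rL_r}(X^{L_r}-1)\Delta_r.$$

Thus $\Delta_t$ has a zero of order exactly $t$ at $1$, and $\mu(U_t)\ne\mu(V_t)$.

Let $R(z)$ be the value of the expression. Each symbol or gap of $R$ yields at most one output symbol. Let $\beta_j(z)$ be $1$ if the $j$th yields `b` and $0$ otherwise, and let $\ell_j(z)$ be the length of the output before it. Both functions are affine in $z$. Therefore

$$\mu(R(z))-\mu(V_t)=\sum_j\beta_j(z)\binom{\ell_j(z)}{t}-\mu(V_t)$$

agrees on $\{0,1\}^n$ with a multilinear polynomial of degree at most $t+1$.

If this polynomial were nonzero, setting exactly the variables of one of its lowest-degree monomials to $1$ would give a nonzero value at a point with at most $t+1$ ones. That contradicts the hypothesis. Hence $\mu(R(z))=\mu(V_t)$ for every $z$. □

THEOREM 4. *For every sufficiently large $l$ there is a gap pattern $G$ with the following property. Every system whose hypotheses have the form $G\Rightarrow R$, with $R$ of any length, has a session of*

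$$l^{\,\Omega(\log l/\log\log l)}$$

*corrections. The target has pattern $G$, and its replacement expression, the lines, and the outputs all have length at most $l$.*

PROOF. Let $n=\lfloor l/6\rfloor$ and $G=G_n$. Let $t$ be the largest integer with $(4t)^t\le n$, so that $t=\Theta(\log l/\log\log l)$. For each set of $t$ coordinates, Lemma 3 gives a target that outputs $U_t$ if they are all $1$, and $V_t$ otherwise.

By Lemma 4, a hypothesis either fails to output $U_t$ when $z$ is all ones, or fails to output $V_t$ on some $z$ with at most $t+1$ ones. No target disagrees with the first pair, and at most $t+1$ disagree with the second. Lemma 1 gives $\binom nt/(t+1)-1=l^{\Omega(t)}$ corrections. □

## 6. VOTING AND ITS COST

There are two known ways around these bounds. Both start from a finite class $\mathcal C$ of programs that contains the target.

*Voting.* On each line, give the answer most popular among the programs of $\mathcal C$ that fit the examples. Every correction removes at least half of them, so there are at most $\log_2|\mathcal C|$ corrections [1, 11]. For programs of at most $s$ symbols this is $O(s\log s)$. The targets that force $2^{\Omega(l)}$ corrections in Theorem 1 thus need only $O(l\log l)$ under voting.

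*Random choice.* Suppose that the target and the order of the lines are fixed in advance, and that the user corrects the first error. A randomized system can then choose a random program that fits all lines processed so far. The expected number of corrections is $O(\log|\mathcal C|)$ [12].

Both methods search the programs that fit the examples. Nix showed that deciding whether there is one is NP-complete for three examples. A single example with nonempty input always has one. We settle the remaining case, using crossed lists of clauses in the manner of reductions for exemplar subsequence problems [6].

THEOREM 5. *Deciding whether some gap program fits two given input/output examples is NP-complete.*

PROOF. The problem is in NP. The pattern is given by a way of cutting the first input, and gaps that are empty in both examples can be omitted from the replacement.

Take a 3-CNF formula on $v_1,\dots,v_n$ in which no clause mentions a variable twice. For each $i\le n$, add a variable $v_{n+i}$ and the two clauses

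$$d_i=(v_i\vee\neg v_{n+i}),\qquad(\neg v_i\vee v_{n+i}).$$

This preserves the number of satisfying assignments. Each satisfying assignment makes exactly one literal of $d_i$ true.

An *item* is a clause or one of $2n$ additional *anchors*. Give the items distinct codes of one common length over `a` and `b`. Let $e_i$ be the code of the $i$th anchor. Let $p_i$ list the codes of the clauses containing the literal $v_i$, each followed by a comma, and let $m_i$ do the same for $\neg v_i$. An overline denotes conversion to capital letters. The inputs are

$$x_1=\prod_{i=1}^{2n}\bigl(\texttt{x+}\;p_i\;\texttt{x-}\;m_i\;\texttt{x;}\;e_i\,\texttt{,}\bigr),\qquad
x_2=\prod_{i=1}^{2n}\bigl(\texttt{X-}\;\overline{m_i}\;\texttt{X+}\;\overline{p_i}\;\texttt{X;}\;\overline{e_i}\,\texttt{,}\bigr).$$

Call the factors *blocks*. The output $y_1$ is the concatenation of the codes of all items, and $y_2=\overline{y_1}$.

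Given a satisfying assignment, build a pattern block by block. Skip to `+` if $v_i$ is true and to `-` otherwise. Read each code of the chosen list into a gap followed by a comma, skip to `;`, and read the anchor in the same way. Every item now has a gap that holds its code in both inputs. Listing these gaps gives the replacement.

Conversely, suppose that $G\Rightarrow R$ fits both examples. The inputs share only punctuation, so the constants of $G$ consist of punctuation. The outputs share no symbol, so $R$ consists of gaps. The substitutes for these gaps contain no punctuation and no `x` or `X`. Neither input begins with punctuation or has two adjacent punctuation marks, so each such substitute is a whole code. All codes have the same length. Hence $R$ has, for each item $c$ in turn, a gap $\gamma_c$ that holds the code of $c$ in both inputs.

Each anchor occurs once, and gaps appear in the same order in both parses. For a clause $c$, the gap $\gamma_c$ therefore lies in the same block of both inputs. It lies in the positive list in both or in the negative list in both. No block has such gaps of both kinds, because its two lists are in opposite orders in the two inputs.

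Set $v_i$ true exactly when block $i$ has such a gap in its positive list. Then every $\gamma_c$ lies in the list of a true literal of $c$, and the formula is satisfied. □

Nix observed that his decomposed algorithm gains speed by sometimes requiring extra examples. The reduction shows that every fast system pays such a penalty, whatever the form of its hypotheses. We need an assumption:

(U) For some $\delta>0$, no algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF formula on $n$ variables in time $O(2^{\delta n})$.

Calabro, Impagliazzo, Kabanets, and Paturi [7] showed that (U) holds unless 3-SAT has randomized algorithms running in time $O(2^{\epsilon n})$ for every $\epsilon>0$. The idea of enumerating the answers given to a learner is used by Blanc, Koch, Strassle, and Tan [4] for a similar purpose.

THEOREM 6. *Assume (U). There is an $\epsilon>0$ such that the following holds for every system that forms and evaluates its hypotheses in polynomial time. For infinitely many $n$, there are two examples and $n$ further lines, all of length polynomial in $n$, such that:*

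(1) *some gap program fits the two examples, and all such programs give the same output on each further line;*

(2) *the system, given the two examples and run over the further lines in order, needs more than $\epsilon n$ corrections.*

PROOF. Apply the preceding reduction to a uniquely satisfiable formula. For $i\le n$, obtain $q_i$ from $x_1$ by overwriting the code of $d_i$ in block $i$ with `x`'s. The punctuation is unchanged, so every fitting program parses $q_i$ at the same positions as $x_1$.

The gap $\gamma_{d_i}$ lies at the only true literal of $d_i$. So the output on $q_i$ is $y_1$ if $v_i$ is false. If $v_i$ is true, it is $y_1$ with the code of $d_i$ overwritten. This proves (1).

Choose $\epsilon<1/2$ with binary entropy $h(\epsilon)<\delta$. Suppose that for all large $n$ the system needs at most $\epsilon n$ corrections on every such instance. Simulate it on $q_1,\dots,q_n$, branching at each line on the two possible outputs. Abandon a branch when it exceeds $\epsilon n$ corrections or the system's time bound.

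At every step at least one of the two branches costs a correction. Each level of the search therefore has at most $\sum_{j\le\epsilon n}\binom nj\le2^{h(\epsilon)n}$ surviving branches. One complete branch spells the satisfying assignment. Testing them all finds it in time $2^{h(\epsilon)n}n^{O(1)}$, contrary to (U). □

## 7. INSERTING THE GAPS

Nix's pattern synthesis first chooses a common subsequence $c$ of the sample inputs. It then seeks the fewest gaps that can be inserted into $c$ to make a pattern matching all of them. He gave a polynomial algorithm for a fixed number of samples and suspected that the general problem is NP-hard [14, Section 4.1].

THEOREM 7. *Given a string $c$, a set of strings, and an integer $g$, it is NP-complete to decide whether inserting at most $g$ gaps into $c$ can produce a pattern that matches every string in the set.*

PROOF. Membership in NP is clear. We reduce from vertex cover. Given a graph on $1,\dots,n$, choose distinct tags $t_1,\dots,t_n$, and let $t_v'$ be $t_v$ with a blank after its `<`. Let $c$ be $t_1\cdots t_n$ followed by a period.

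The first sample is $c$ with a blank before every tag and before the period. For each edge $\{u,v\}$ with $u<v$, add the sample

$$t_1\cdots t_{u-1}\;t_u'\;t_{u+1}\cdots t_v\;\;t_u\cdots t_{v-1}\;t_v'\;t_{v+1}\cdots t_n\,\texttt{.}$$

The nonblank symbols of the first sample are exactly $c$, so it forces a gap at each of its $n+1$ blanks. Any further gap lies inside a tag. In the sample for $\{u,v\}$, the only unbroken $t_u$ comes after the only unbroken $t_v$. A matching pattern must therefore have a gap inside one of these two tags. Thus the tags with internal gaps form a vertex cover.

Conversely, given a cover, insert the forced gaps and one gap after the `<` of each tag in the cover. The constants then occur in order in every sample. For the edge $\{u,v\}$, use $t_u'$ if $u$ is in the cover, and use $t_v'$ otherwise. By fact (2), the pattern matches.

The minimum number of gaps is therefore $n+1$ plus the size of a minimum vertex cover. □

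## 8. CONCLUSION

The main contribution of this work is the worst-case cost of identifying a gap program from corrections. For deterministic systems that propose gap programs, it is $(l/k)^{\Theta(k)}$ when $4\le k\le l/120$, and $2^{\Theta(l)}$ when the number of gaps is unrestricted. No rule for ranking programs avoids this cost, although voting and random choice do.

One limitation is that the hard lines are chosen against the system. The results are compatible with Nix's experience that two or three examples usually suffice, and with the known guarantees for randomly drawn examples.

Another is that the case of a known pattern is only partly settled. Theorem 4 gives a quasipolynomial lower bound, while Theorem 2 gives an exponential upper bound. We have also not determined whether, once the pattern is known, the number of corrections can be bounded in terms of the number of gaps alone. That question leads to the open problem of bounding chains of word equations [9].
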